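# How Many Training Runs It Takes to Measure Memorization: Tight Black-Box Bounds for Learners with Sparse Influences

Claude

*Autonomous unpublished manuscript*

## Abstract

Label memorization is defined by leaving out one training example at a time. Feldman and Zhang (2020) showed that a subsampled version of it can be estimated for all $n$ examples, with error $\sigma$, from $O(1/\sigma^2)$ training runs. We determine the cost of the leave-one-out values themselves, for black-box estimators that retrain on subsets with fresh randomness.

We assume that, on every subset of the data, the influences on each prediction satisfy a power-law sparsity condition with scale $k\ge1$ and exponent $q\in[0,1]$. The influential examples may change from run to run. We prove that
$$\Theta\Big(\sigma^{-2}\min\big\{n,\ k\,\sigma^{-q}\min\{1/q,\log(1/\sigma)\}^2\big\}\Big)$$
runs are necessary and sufficient. Thus, for large $n$, the rate $1/\sigma^2$ is unattainable even with one influential example per prediction. Estimators that use a single subsample size, as Feldman and Zhang's does, need $\Omega(\sigma^{-2}\min\{n,k/\sigma\})$ runs. The optimal estimator extrapolates from several subsample sizes. Its analysis rests on a switching lemma for real-valued functions whose influences are only approximately sparse.

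## 1 Introduction

The long tail theory of Feldman [Fel20] explains memorization through the effect of individual training examples. To test it, one has to measure how a prediction changes when one example is removed. Doing so directly, with error $\sigma$ for each of $n$ examples, takes on the order of $n/\sigma^2$ training runs.

Feldman and Zhang [FZ20] made the experiment feasible by training on random subsets that contain 70% of the data. Each run is then informative about many examples, and their Lemma 1 shows that $O(1/\sigma^2)$ runs suffice. That guarantee concerns influences averaged over subsets. They regard the estimates as essentially as accurate as leave-one-out influences, and they ask for cheaper proxies.

The two quantities can differ on the rare examples that the theory is about. Suppose a subpopulation has two representatives, either of which suffices to learn it. Neither is memorized in the leave-one-out sense, yet each has subsampled memorization about $0.3$.

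The experiments in [FZ20] also suggest a remedy: few training examples have a large influence on any one prediction. We ask how much sparsity of this kind reduces the cost of the leave-one-out values, and we answer up to absolute constants.

### 1.1 Overview

Let $\mathcal A$ be a randomized learning algorithm and let $S=((x_1,y_1),\dots,(x_n,y_n))$. For $I\subseteq[n]$, let $S_I$ be the corresponding subset of $S$. For an example $z=(x,y)$, write
$$f_z(I)=\Pr_{h\leftarrow\mathcal A(S_I)}[h(x)=y].$$
The leave-one-out influence and memorization values are
$$\mathtt{infl}(\mathcal A,S,i,z)=f_z([n])-f_z([n]\setminus\{i\}),\qquad \mathtt{mem}(\mathcal A,S,i)=\mathtt{infl}(\mathcal A,S,i,(x_i,y_i)).$$

**Definition 1.** Let $k\ge1$ and $q\in[0,1]$. A function $F:2^{[n]}\to[0,1]$ is *$(k,q)$-sparse* if for all $I\subseteq[n]$ and $\eta\in(0,1]$,
$$\sum_{j\in I}\min\Big\{1,\frac{|F(I)-F(I\setminus\{j\})|}{\eta}\Big\}\le k\,\eta^{-q}.\tag{1}$$
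Given $S$, the algorithm $\mathcal A$ is *$(k,q)$-sparse at $z$* if $f_z$ is a convex combination of $(k,q)$-sparse functions.

The sum in (1) counts the examples with influence at least $\eta$, and counts smaller influences fractionally.

- For $q=0$, it says that at most $k$ influences are nonzero.
- For $q=1$, it says that the absolute influences sum to at most $k$.
- If the $j$-th largest absolute influence is always at most $j^{-\alpha}$, where $\alpha>1$, then comparison with an integral gives (1) with $q=1/\alpha$ and $k=\alpha/(\alpha-1)$.

Convex combinations allow the influential examples to depend on the randomness of training. For instance, the $k$-nearest-neighbor rule over a random, data-independent feature map is $(k,0)$-sparse.

An *estimator* knows $S,k,q,\sigma$. It adaptively chooses subsets $I$, receives a fresh model $h\leftarrow\mathcal A(S_I)$ for each, and outputs $\mu_1,\dots,\mu_n$. It has no other access to $\mathcal A$. We call it *$\sigma$-accurate* if
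$$\frac1n\sum_{i=1}^n\mathbb E\big[(\mu_i-\mathtt{mem}(\mathcal A,S,i))^2\big]\le\sigma^2$$
whenever $\mathcal A$ is $(k,q)$-sparse at every example of $S$. Throughout, $n\ge2$, $0<\sigma\le1/24$, all implied constants are absolute, and
$$L=\min\{1/q,\ \log_2(1/\sigma)\}\qquad(1/0=\infty).$$

**Theorem 2.** *The least number of training runs of a $\sigma$-accurate estimator is*
$$\Theta\big(\sigma^{-2}\min\{n,\ kL^2\sigma^{-q}\}\big).$$

For large $n$ this is $k\log^2(1/\sigma)/\sigma^2$ at $q=0$, and it has order $k/\sigma^{2+q}$ for each fixed $q>0$. In the latter case, the overhead relative to [FZ20] is the number of examples that can have influence $\sigma$ on one prediction. The upper bound is non-adaptive and also covers influences on test examples.

The next theorem shows that the sampling design of [FZ20] has to change, whatever is done with the trained models.

**Theorem 3.** *The following hold for every $q\in[0,1]$, even if runs on all of $S$ are also allowed.*

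*(a) A $\sigma$-accurate estimator that trains on subsets of one size $m$, fixed in advance, needs $\Omega(\sigma^{-2}\min\{n,k/\sigma\})$ runs.*

*(b) For $n\ge15$, a $\sigma$-accurate estimator that trains on subsets of size at most $0.7n$ needs $\Omega(\sigma^{-2-k/20})$ runs.*

The main difficulty is the upper bound. A run that holds out a fraction $p$ of the data informs us about a given example with probability $p$, so about $1/(p\sigma^2)$ runs are needed. The other held-out examples cause a bias of order $kp$. Taking $p\approx\sigma/k$ therefore costs $k/\sigma^3$ runs.

We instead take $p\approx\sigma^q/k$ and cancel the bias by extrapolating to $p=0$. This requires the expected accuracy to be smooth to order $1/q$ as a function of $p$. Condition (1), however, only restricts the effect of removing one example. We show that it also forces large interactions among many randomly removed examples to be rare, and this gives the required smoothness.

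### 1.2 Related Work

Several estimators related to that of [FZ20] also reuse runs across examples. They include datamodels [IPE+22], Data Banzhaf [WJ23], and the average marginal effect of Lin et al. [LZL+22]. The last is closest to our setting. It mixes several subsampling rates and uses $O(k\log n)$ runs, at fixed accuracy, when its target vector is $k$-sparse. These methods estimate quantities averaged over subsets. We are not aware of earlier matching bounds for the leave-one-out values under sparsity. Influence functions [KL17] use the internals of training and lie outside our model.

Our analysis builds on work on Boolean functions of low sensitivity. Lemma 9 is a real-valued form of the pointwise noise stability of Gopalan, Nisan, Servedio, Talwar and Wigderson [GNS+16]. Gopalan, Servedio, Tal and Wigderson [GSTW16] proved a switching lemma for such functions under uniformly random restrictions. Our Lemma 11 applies to real-valued functions for which every coordinate may have nonzero influence. It constrains only deletions, and it holds at a prescribed base point. It uses a canonical decision tree in the style of Håstad [Hås86]. The planting argument in Lemma 10 is inspired by the spread lemma [ALWZ21] and its second moment proof [MNSZ22].

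Cancelling bias by combining sample sizes goes back to the jackknife [Que56]. Polynomial constructions of linear estimators and matching lower bounds are familiar from population recovery [PSW17]. We also use symmetrization [MP69], the grid argument of Ehlich and Zeller [EZ64], and Assouad's method (see [Tsy09]).

## 2 Estimation Procedure

**Smoothness of the subsampling curve.** A *$\rho$-set* is a random set that contains each element of its ground set independently with probability $1-e^{-\rho}$. The union of an independent $\rho$-set and $\rho'$-set is a $(\rho+\rho')$-set. Fix $i$ and $z$, put $U=[n]\setminus\{i\}$, and define
$$g(\rho)=\mathbb E\,f_z(U\setminus N),\qquad N\text{ a $\rho$-set of }U.$$
Then $\mathtt{infl}(\mathcal A,S,i,z)=f_z([n])-g(0)$. The following is our main technical result.

**Lemma 4.** *Let $\mathcal A$ be $(k,q)$-sparse at $z$. Let $\beta\in(0,1)$, $\tau>0$ and integers $d,M\ge1$ satisfy*
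$$d\ge\min\{2/q,\log_2(1/\beta)\},\qquad k\tau M\le10^{-4}\beta^q.$$
*Then there is a polynomial $P$ of degree less than $d$ such that*
$$|g(a\tau)-P(a)|\le2\beta a\qquad\text{for }a=0,1,\dots,M.$$

The proof is in Sec. A.

**Extrapolation weights.** The error in Lemma 4 grows with $a$, so we need weights that are concentrated on small $a$.

**Lemma 5.** *Let $d\ge2$ and $M=9d^2+1$. There are real numbers $w_1,\dots,w_M$ such that $\sum_a a|w_a|\le9$, and $\sum_a w_aP(a)=P(0)$ for every polynomial $P$ of degree less than $d$.*

The weights depend only on $d$ and can be found by linear programming.

> **Algorithm 1: Extrapolated memorization and influence estimator**
>
> 1. Set $\beta=\sigma/36$, $d=\lceil\min\{2/q,\log_2(1/\beta)\}\rceil$, $M=9d^2+1$ and $\tau=\beta^q/(10^4kM)$.
> 2. Take $w$ from Lemma 5. Set $W=\sum_a|w_a|$ and $p_a=1-e^{-a\tau}$.
> 3. In each of $t=\lceil400/(\tau\sigma^2)\rceil$ independent rounds:
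>    - Draw $a\in[M]$ with probability $|w_a|/W$, and draw an $a\tau$-set $J$ of $[n]$.
>    - Train $h'\leftarrow\mathcal A(S)$ and $h\leftarrow\mathcal A(S_{[n]\setminus J})$.
> 4. For any $i$ and $z=(x,y)$, return the average $\mu_{i,z}$ over the rounds of
> $$Z=\mathbf 1[h'(x)=y]-\frac{W\operatorname{sgn}(w_a)}{p_a}\,\mathbf 1[i\in J]\,\mathbf 1[h(x)=y].$$

**Theorem 6.** *Algorithm 1 uses $O(kL^2/\sigma^{2+q})$ runs. For every $i$, and every $z$ at which $\mathcal A$ is $(k,q)$-sparse,*
$$\mathbb E\big[(\mu_{i,z}-\mathtt{infl}(\mathcal A,S,i,z))^2\big]\le\sigma^2.$$
*Multiplying $t$ by $O(\log(2\kappa/\delta))$ makes the error at most $\sigma$ simultaneously on any $\kappa$ given pairs $(i,z)$ of this kind, with probability at least $1-\delta$.*

Lemma 5 and Theorem 6 are proved in Sec. B. Training $\lceil1/\sigma^2\rceil$ models on $S$ and on each leave-one-out set is also $\sigma$-accurate. The cheaper of the two procedures gives the upper bound in Theorem 2.

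## 3 Lower Bounds

In this section $S$ consists of $n$ distinct points, all with label $1$, and the domain consists of these points. Any functions $f_1,\dots,f_n:2^{[n]}\to[0,1]$ define a learner: on $S_I$ it outputs a model whose values $h(x_i)\in\{0,1\}$ are independent, with means $f_i(I)$.

A *hard family* consists of functions $f_i^+,f_i^-$ for $i\in[n]$, each a convex combination of $(k,q)$-sparse functions, with the following properties.

- If $i\in I$, then $f_i^\pm(I)=1$.
- If $i\notin I$, then $f_i^\pm(I)\in[1/4,3/4]$.
- The function $\psi_i=(f_i^--f_i^+)/(4\sigma)$ satisfies $\psi_i([n]\setminus\{i\})=1$.

Each choice of signs gives a learner that fits its training data. Changing the $i$-th sign changes the $i$-th memorization value by $4\sigma$. The information that a run on $S_I$ gives about the signs is measured by
$$\Gamma(I)=\frac1n\sum_{i\notin I}\psi_i(I)^2.$$
Note that $\Gamma([n])=0$.

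**Lemma 7.** *Fix a hard family. If a $\sigma$-accurate estimator makes at most $t$ runs, all on sets with $\Gamma(I)\le\Gamma$, then $t\,\Gamma>1/(172\sigma^2)$.*

The proof is in Sec. C.

### 3.1 The cost of many small influences

We first show that the exponent $2+q$ is necessary even without convex combinations. Let $s=\lfloor k(2\sigma)^{-q}\rfloor$. Partition $[n]$ into $\lceil n/(s+1)\rceil$ parts of size at most $s+1$, and let $C(i)$ be the part that contains $i$. For $i\notin I$, set
$$f_i^\pm(I)=\tfrac12\mp2\sigma\,\mathbf 1[C(i)\setminus\{i\}\subseteq I].$$

These functions are themselves $(k,q)$-sparse. If $i\in I$, only the term $j=i$ of (1) can be nonzero. Otherwise at most $s$ terms are nonzero, and each is at most $\min\{1,2\sigma/\eta\}\le(2\sigma/\eta)^q$.

In each part, at most one $i\notin I$ has $\psi_i(I)\ne0$. Hence $\Gamma(I)\le1/n+2\sigma^q/k$, and Lemma 7 gives a lower bound of $\Omega(\sigma^{-2}\min\{n,k\sigma^{-q}\})$ runs.

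### 3.2 The cost of extrapolation

To obtain the factor $L^2$, we use a rule modeled on the long tail theory. A held-out point benefits when one of several random groups of examples is retained. When the groups have size one, they are the representatives of its subpopulation. By choosing the distribution of the number of groups, we can hide a polynomial in the accuracy. Write $\|P\|_1$ for the sum of the absolute values of the coefficients of $P$.

**Lemma 8.** *Let $P$ be a polynomial with $P(0)=1$ and $\lambda:=4\sigma\|P\|_1\le1/2$. Let $\ell\ge1$ be an integer with $2\ell-1\le k\lambda^{-q}$. Then there is a hard family such that for every $I\ne[n]$,*
$$\Gamma(I)\le P(u)^2\min\Big\{1,\ \frac1n+\frac u\ell\Big\},\qquad\text{where }u=1-\Big(\frac{|I|}{n-1}\Big)^{\ell}.$$

The proof is in Sec. C. Below we use the fact that $\lfloor(x+1)/2\rfloor\ge\max\{1,x/3\}$ for $x\ge1$.

*Proof of the lower bound in Theorem 2.* Let $r$ be the largest odd integer not exceeding $\min\{1/q,\log_3(1/(8\sigma))\}$. Since $\sigma\le1/24$, we have $r\ge1$ and $r=\Omega(L)$. Take
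$$P(u)=\frac{\sin(r\arcsin\sqrt u)}{r\sqrt u}=\pm\frac{T_r(\sqrt u)}{r\sqrt u},$$
where $T_r$ is the Chebyshev polynomial. Since $r$ is odd, $P$ is a polynomial. It satisfies $P(0)=1$, and on $[0,1]$ it satisfies $|P(u)|\le1$ and $uP(u)^2\le1/r^2$.

The recurrence $T_{j+1}(x)=2xT_j(x)-T_{j-1}(x)$ gives $\|P\|_1\le3^r$. Hence $\lambda\le4\sigma3^r\le1/2$. Since $rq\le1$, we also have $\lambda^{-q}\ge\sigma^{-q}/12$.

Apply Lemma 8 with $\ell=\lfloor(k\lambda^{-q}+1)/2\rfloor\ge k\sigma^{-q}/36$. For every $I$ we get
$$\Gamma(I)\le\frac1n+\frac{36\,\sigma^q}{kr^2},$$
and Lemma 7 completes the proof. ∎

### 3.3 Does one subsample size suffice?

*Proof of Theorem 3.* Take $\ell=\lfloor(k+1)/2\rfloor\ge k/3$. This is admissible in Lemma 8 for every $q$.

(a) We may assume $m<n$. Let $u_0$ be the value of $u$ at $|I|=m$.

If $u_0\ge16\sigma$, take $P(u)=1-u/u_0$. Then $\|P\|_1\le2/u_0\le1/(8\sigma)$, and $\Gamma(I)=0$ on every allowed set. By Lemma 7, no number of runs suffices.

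If $u_0<16\sigma$, take $P=1$. Then $\Gamma(I)\le1/n+48\sigma/k$ on every allowed set, and Lemma 7 gives the bound.

(b) Take $P(u)=(1-u)^r$ with $r=\lfloor\log_2(1/(8\sigma))\rfloor$. Then $\|P\|_1=2^r\le1/(8\sigma)$ and $r\ge\frac15\log_2(1/\sigma)$. Every allowed proper subset has $|I|/(n-1)\le3/4$. Therefore
$$\Gamma(I)\le(3/4)^{2\ell r}\le\sigma^{k/20},$$
and Lemma 7 applies. ∎

## 4 Discussion

Under power-law sparsity, leave-one-out memorization can be measured with a number of runs that does not grow with the dataset. The decay of the influences determines the exponent of $1/\sigma$. For $q<1$ and large $n$, attaining that exponent requires several subsample sizes.

The results have three limitations. First, condition (1) is required on every subset. The experiments in [FZ20] motivate this condition but do not establish it for neural networks. Second, our constants are not optimized and are too large to prescribe an experiment. Third, the lower bounds use constructed learners and black-box access, so they leave room for proxies that exploit gradients or control the randomness of training. A natural next question is whether the upper bound survives when (1) holds only on most subsets of each size.

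## A Proof of Lemma 4

The conclusion is preserved by convex combinations, so we may assume that $f_z$ is itself $(k,q)$-sparse. Put $G(J)=f_z(U\setminus J)$ for $J\subseteq U$. Given sets $N_1,N_2,\dots\subseteq U$, write $N_T=\bigcup_{a\in T}N_a$.

In the next three lemmas, $\eta\in(0,1]$ is fixed and $K=k\eta^{-q}$.

**Lemma 9.** *For every $J\subseteq U$ and a $\rho$-set $N$ of $U$,*
$$\Pr\big[|G(J\cup N)-G(J)|>\eta/3\big]\le3K\rho.$$

*Proof.* Let $H(N)=\min\{1,|G(J\cup N)-G(J)|/\eta\}$. Differentiating the product measure gives
$$\frac{d}{d\rho}\,\mathbb E H(N)=\mathbb E\sum_{j\in U\setminus N}\big(H(N\cup\{j\})-H(N)\big).$$
Terms with $j\in J$ vanish. By the triangle inequality, each other term is at most
$$\min\{1,|G(J\cup N\cup\{j\})-G(J\cup N)|/\eta\}.$$
By (1) with $I=U\setminus(J\cup N)$, these sum to at most $K$. Thus $\mathbb EH(N)\le K\rho$, and Markov's inequality gives the claim. ∎

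We call sets $N_1,\dots,N_b$ *critical at $J$* if each of them matters in the presence of the others:
$$|G(J\cup N_{[b]})-G(J\cup N_{[b]\setminus\{a\}})|>\eta\qquad\text{for every }a\in[b].$$
Let $\delta_b$ be the maximum over $J$ of the probability that $b$ independent $\tau$-sets are critical at $J$. Put $\delta_0=1$ and $\varepsilon=612K\tau$.

**Lemma 10.** *For every $b\ge0$, we have $\delta_b\le b!\,\varepsilon^b$.*

The idea is to draw many $\tau$-sets. A critical tuple among them usually remains visible in their union, and any two visible tuples must overlap heavily. This limits how many critical tuples there can be.

*Proof.* Let $b\ge1$ be the smallest counterexample, and let $J$ attain $\delta_b$. Then $b!\,\varepsilon^b<1$. This gives $\varepsilon<1$ and, since $b!\ge(b/e)^b$, also $b\varepsilon<e$. Put $s=\lceil16/\varepsilon\rceil$ and $\gamma=s\varepsilon$. Then
$$s\ge2b,\qquad16\le\gamma\le17,\qquad K\tau s\le1/36.$$

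Draw independent $\tau$-sets $N_1,\dots,N_s$. Write $G_T=G(J\cup N_T)$ and
$$R=\{a\in[s]:|G_{[s]}-G_{[s]\setminus\{a\}}|>\eta/3\}.$$
Call a $b$-element set $T\subseteq[s]$ *critical* if $(N_a)_{a\in T}$ is critical at $J$. Call it *visible* if, in addition, $|T\triangle R|<b/2$. Let $X$ be the number of visible sets, and let $\nu=\binom sb\delta_b$ be the expected number of critical sets.

*First moment.* Fix $T$ and condition on any values of $(N_a)_{a\in T}$ that make it critical. If $a\in T\setminus R$, then
$$|G_{[s]}-G_T|>\eta/3\quad\text{or}\quad|G_{[s]\setminus\{a\}}-G_{T\setminus\{a\}}|>\eta/3.$$
Since $N_{[s]\setminus T}$ is an $(s-b)\tau$-set, Lemma 9 bounds the probability of each event by $3K\tau s$.

If $a\notin T$, condition on all the sets except $N_a$. Lemma 9 then gives $\Pr[a\in R]\le3K\tau$.

The conditional expectation of $|T\triangle R|$ is therefore at most $(6b+3)K\tau s\le b/4$. So $T$ is visible with conditional probability at least $1/2$, and $\mathbb EX\ge\nu/2$.

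*Second moment.* If $T$ and $T'$ are both visible, then $|T\triangle T'|<b$. Hence $j=|T'\setminus T|\le(b-1)/2$.

If $T'$ is critical, then the $j$ sets indexed by $T'\setminus T$ are critical at $J\cup N_{T\cap T'}$. Conditioning on $(N_a)_{a\in T}$ shows that $T$ and $T'$ are both critical with probability at most $\delta_b\delta_j$. By the minimality of $b$,
$$\mathbb EX^2\le\nu\sum_{j\le(b-1)/2}\binom bj\binom{s-b}{j}j!\,\varepsilon^j\le\nu\,2^{b-1}\gamma^{(b-1)/2}.$$

Since $(\mathbb EX)^2\le\mathbb EX^2$, we obtain $\nu\le2^{b+1}\gamma^{(b-1)/2}$. On the other hand, $\delta_b>b!\,\varepsilon^b$ and $s\ge2b$ give $\nu>(\gamma/2)^b$. Together these imply
$$\gamma^{(b+1)/2}<2^{2b+1}<16^{(b+1)/2},$$
which contradicts $\gamma\ge16$. ∎

Now draw independent $\tau$-sets $N_1,\dots,N_M$, and define $\phi(B)=G(N_B)$ for $B\subseteq[M]$. We consider decision trees that ask whether $a\in B$ and have real numbers at the leaves.

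**Lemma 11 (approximate switching lemma).** *With probability at least $1-(5000K\tau M)^d$, there is a decision tree $\mathcal T$ of depth less than $d$ such that*
$$|\phi(B)-\mathcal T(B)|\le\eta|B|\qquad\text{for all }B\subseteq[M].$$

*Proof.* We may assume $5000K\tau M\le1$, so that $4M\varepsilon\le1/2$.

At a node of the tree, let $Q$ be the set of indices queried so far, and let $V=B\cap Q$. Suppose some nonempty $T\subseteq[M]\setminus Q$ has $(N_a)_{a\in T}$ critical at $N_V$. Then query all indices of the first such $T$ in a fixed order, and repeat. If there is no such $T$, output $\phi(V)$.

*Error.* At a leaf, every nonempty $T\subseteq[M]\setminus Q$ contains an index whose removal changes $\phi(V\cup T)$ by at most $\eta$. Start from $T=B\setminus Q$ and remove such indices one at a time. This gives $|\phi(B)-\phi(V)|\le\eta|B|$.

*Depth.* Suppose some path has length at least $d$. Then there are disjoint nonempty sets $T_1,\dots,T_r\subseteq[M]$ of total size at least $d$, and subsets $V_l\subseteq T_l$, such that each tuple $(N_a)_{a\in T_l}$ is critical at $N_{V_1\cup\dots\cup V_{l-1}}$.

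Fix such a sequence and put $b_l=|T_l|$. Revealing the tuples in order shows that all of them are critical with probability at most $\prod_l\delta_{b_l}\le\prod_lb_l!\,\varepsilon^{b_l}$. There are at most $\prod_l\binom M{b_l}2^{b_l}$ sequences with these sizes. Their total contribution is thus at most $(2M\varepsilon)^c$, where $c=\sum_lb_l$.

The integer $c$ has $2^{c-1}$ compositions. Hence the depth is at least $d$ with probability at most
$$\sum_{c\ge d}2^{c-1}(2M\varepsilon)^c\le(4M\varepsilon)^d\le(5000K\tau M)^d.\qquad∎$$

*Proof of Lemma 4.* Let $\bar\phi(a)$ be the average of $\phi(B)$ over the sets $B\subseteq[M]$ of size $a$. Then $\mathbb E\bar\phi(a)=g(a\tau)$.

Let $\Delta\ge0$ be the least number for which some polynomial $P_\phi$ of degree less than $d$ satisfies
$$|\bar\phi(a)-P_\phi(a)|\le\Delta a\qquad(a=0,\dots,M).$$
The minimum is attained because this is a linear program. The constant polynomial $\bar\phi(0)$ shows that $\Delta\le1$.

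A decision tree of depth less than $d$ is a multilinear polynomial of degree less than $d$ in the membership indicators of $B$. A monomial of degree $j$ has average $\binom aj/\binom Mj$ over the sets of size $a$, and this is a polynomial of degree $j$ in $a$. So the event in Lemma 11 implies $\Delta\le\eta$. For every $\eta\in(0,1]$ we conclude that
$$\Pr[\Delta>\eta]\le(5000\,k\eta^{-q}\tau M)^d\le2^{-d}(\beta/\eta)^{qd}.$$
Integrating over $\eta$ gives
$$\mathbb E\Delta\le\beta+2^{-d}\int_\beta^1(\beta/\eta)^{qd}\,d\eta\le2\beta.$$
For the last step, either $qd\ge2$ and the integral is at most $\beta$, or $2^{-d}\le\beta$ and the integral is at most $1$.

The probability space is finite, so $P=\mathbb EP_\phi$ is a polynomial of degree less than $d$. It satisfies $|g(a\tau)-P(a)|\le a\,\mathbb E\Delta\le2\beta a$. ∎

## B Proofs of Lemma 5 and Theorem 6

*Proof of Lemma 5.* Give $\mathbb R^M$ the norm $\max_a|v_a|/a$. Its dual norm is $\sum_aa|w_a|$. Polynomials of degree less than $d$ embed in $\mathbb R^M$ through their values at $1,\dots,M$. By the Hahn–Banach theorem, it suffices to show that $|P(a)|\le a$ for all $a\in[M]$ implies $|P(0)|\le9$.

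Put $c=|P(0)|$ and $Q(x)=(P(x)-P(0))/x$. Then $|Q(a)+P(0)/a|\le1$ for $a\in[M]$. It follows that
$$|Q(a)|\le1+c,\qquad|Q(2)-Q(1)|\ge c/2-2.$$
Let $D=\max_{[1,M]}|Q'|$. Every point of $[1,M]$ is within $1/2$ of an integer in $[M]$, so $|Q|\le1+c+D/2$ on this interval.

A. A. Markov's inequality states that a polynomial of degree at most $d$ satisfies $\max|Q'|\le(2d^2/\Lambda)\max|Q|$ on an interval of length $\Lambda$. With $\Lambda=9d^2$ it gives $D\le\frac29(1+c+D/2)$, that is, $D\le(1+c)/4$. Hence $c/2-2\le(1+c)/4$, so $c\le9$. ∎

*Proof of Theorem 6.* We have $2\le d=O(L)$ and $\beta^{-q}\le36\sigma^{-q}$. So the number of runs is $2t=O(kL^2/\sigma^{2+q})$.

Given $a$ and the event $i\in J$, the set $J\setminus\{i\}$ is an $a\tau$-set of $U$. Therefore
$$\mathbb EZ=f_z([n])-\sum_aw_a\,g(a\tau).$$
The polynomial from Lemma 4 satisfies $g(0)=P(0)=\sum_aw_aP(a)$. The bias is thus at most
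$$\sum_a|w_a|\,|g(a\tau)-P(a)|\le18\beta=\sigma/2.$$

Next, $W\le9$ and $p_a\ge p_1\ge\tau/2$. The second term of $Z$ has second moment at most $W^2/p_1\le162/\tau$, and it is independent of the first term. So $\operatorname{Var}Z\le163/\tau$, and the mean squared error is at most
$$\frac{\sigma^2}4+\frac{163}{\tau t}\le\sigma^2.$$

Finally, $|Z|\le19/\tau$. Bernstein's inequality gives $\Pr[|\mu_{i,z}-\mathbb EZ|>\sigma/2]\le2e^{-\Omega(t\tau\sigma^2)}$. A union bound proves the last claim. ∎

## C Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* For $v\in\{+,-\}^n$, let $\mathcal A_v$ be the learner defined by $(f_i^{v_i})_{i\in[n]}$. Let $\mathbb P_v$ be the law of the estimator's transcript, including its own randomness. Write $v^i$ for $v$ with the $i$-th sign changed.

A run on $S_I$ has the same law under $v$ and $v^i$, except for the independent bit $h(x_i)$ when $i\notin I$. For $a,b\in[1/4,3/4]$,
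$$\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le\frac{(a-b)^2}{b(1-b)}\le\frac{16}3(a-b)^2.$$
The run therefore contributes at most $86\sigma^2\psi_i(I)^2$ to the divergence. The chain rule applies to adaptively chosen sets, and it takes all expectations under $\mathbb P_v$. Averaging over $i$ gives
$$\frac1n\sum_i\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^i})\le86\sigma^2\,t\,\Gamma.$$

Suppose $t\Gamma\le1/(172\sigma^2)$. By the inequalities of Pinsker and Jensen, the average over $i$ of $\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i})$ is at most $1/2$.

The $i$-th memorization values under $v$ and $v^i$ differ by $4\sigma$. The squared distances of any number from these two values sum to at least $8\sigma^2$. So the mean squared error of $\mu_i$, averaged over $v$ and $v^i$, is at least
$$4\sigma^2\big(1-\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i})\big).$$
Averaging over $i$ and a uniform $v$ gives mean squared error at least $2\sigma^2$. This contradicts $\sigma$-accuracy. ∎

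*Proof of Lemma 8.* Write $P(u)=\sum_bc_bu^b$. Fix $i$ and a sign. Draw $B$ with
$$\Pr[B=b]=\frac{|c_b|\pm c_b}{2\|P\|_1}\qquad(b=0,\dots,\deg P),$$
and set $B=\infty$ with the remaining probability. Draw one *anchor* group of $\ell-1$ indices. If $B<\infty$, also draw $B$ further groups of $\ell$ indices each. All indices are independent and uniform on $[n]\setminus\{i\}$.

Set $H(I)=1$ if $I$ contains the anchor group and, in addition, either $B=\infty$ or $I$ contains at least one of the $B$ further groups. Set $H(I)=0$ otherwise. Define
$$F(I)=\begin{cases}1,&i\in I,\\ (1-\lambda)/2+\lambda H(I),&i\notin I,\end{cases}\qquad f_i^\pm=\mathbb EF.$$
For $i\notin I$, the values lie in $[1/4,3/4]$ because $\lambda\le1/2$.

*Sparsity.* If $i\in I$, only the term $j=i$ of (1) can be nonzero. Now let $i\notin I$. The function $H$ is monotone, so if $H(I)=0$ then every term vanishes. If $H(I)=1$, this is witnessed by the anchor and at most one further group. Only their at most $2\ell-1$ indices can contribute, and the sum in (1) is at most
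$$(2\ell-1)\min\{1,\lambda/\eta\}\le(2\ell-1)(\lambda/\eta)^q\le k\eta^{-q}.$$
Thus every realization of $F$ is $(k,q)$-sparse.

*Information.* Let $i\notin I$ and $p=1-|I|/(n-1)$. The anchor lies in $I$ with probability $(1-p)^{\ell-1}$. Each further group independently fails to lie in $I$ with probability $u=1-(1-p)^\ell$. With the convention $0^0=1$,
$$\mathbb EH(I)=(1-p)^{\ell-1}\Big(1-\sum_{b<\infty}\Pr[B=b]\,u^b\Big).$$
Subtracting the expressions for the two signs and using $\lambda=4\sigma\|P\|_1$ gives
$$\psi_i(I)=(1-p)^{\ell-1}P(u).$$
In particular, $\psi_i([n]\setminus\{i\})=P(0)=1$, so this is a hard family.

Finally, $(n-|I|)/n\le\min\{1,1/n+p\}$. We also have $u\ge\ell p(1-p)^{\ell-1}$, since the right side is the probability that exactly one of $\ell$ draws misses $I$. Therefore
$$\Gamma(I)=\frac{n-|I|}{n}(1-p)^{2\ell-2}P(u)^2\le P(u)^2\min\Big\{1,\ \frac1n+\frac u\ell\Big\}.\qquad∎$$
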